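# Limits of unambiguous state discrimination with non-adaptive single-qubit POVMs

Claude

*Autonomous unpublished manuscript*

**Abstract.** POVM-based shadow tomography measures each qubit separately, with no feed-forward between qubits. It has been suggested that such generalized measurements could also be optimal for discriminating non-orthogonal states. We determine how well they can do this without error, allowing arbitrary single-qubit POVMs tailored to the states. For a Haar-random pair of equally likely $n$-qubit pure states with overlap $s$, the optimal success probability is, with high probability, $(\ln 2+o(1))(1-s^2)n^2/2^n$. Single-qubit projective measurements attain asymptotically half of this, whereas feed-forward is known to attain $1-s$. We also find the trade-off between success and error for such pairs, up to constant factors. Finally, for almost every pure target, a fidelity test that uses these measurements and never rejects the target needs $\Omega(2^n/n)$ copies. The base 2 is optimal.

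## I. Introduction

Classical shadows predict many properties of a quantum state from one collection of simple measurements [1]. Acharya, Saha and Sengupta [2] built shadows from tensor products of informationally complete single-qubit POVMs, and later work optimized both the POVM and the estimator [3, 4]. Ref. [2] closes with a further proposal. Generalized measurements improve unambiguous discrimination, so the measurements behind the shadows might provide an optimal way to tell non-orthogonal states apart.

The benchmark is well known. Two equally likely pure states with overlap $s$ can be identified without error with probability $1-s$ [5]. Local measurements with classical communication reach this value, for orthogonal states [6] and in general [7]. Product vectors decide whether local unambiguous discrimination is possible at all [8], and dimension counting settles that question for generic states [9].

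How much survives when no measurement setting may depend on another qubit's outcome? If errors are allowed, non-adaptive single-qubit measurements are powerful. They certify almost all pure states [10], even from a constant number of copies at constant accuracy [11]. The exponential lower bound of Gupta, He and O'Donnell [12] concerns specially constructed targets.

In this work we show that, if errors are forbidden, typical states are exponentially hard. For random pairs we find the optimum over all product POVMs, including its leading constant. Generalized measurements help by a factor of two.

## II. Generalized Measurements without Feed-Forward

### A. Product POVMs

Let $D=2^n$. A product POVM has elements $M_x=M^{(1)}_{x_1}\otimes\cdots\otimes M^{(n)}_{x_n}$. Each factor may have any finite number of outcomes, of any rank.

A *local protocol* draws a random seed, measures a product POVM chosen by the seed, and computes an answer from the seed and the outcome. The protocol may depend on the candidate states. It is *projective* if every factor is an orthonormal basis. Continuous outcomes add nothing, since such POVMs are mixtures of finite ones [13].

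Any processing of the shadows of Ref. [2], noisy or not, is a local protocol on each copy. The Pauli-6 and Pauli-4 POVMs give projective protocols.

Splitting an element into rank-one pieces loses no information. We therefore write

$$M_x=w_x|u_x\rangle\langle u_x|,\qquad w_x=\prod_j w^{(j)}_{x_j},\qquad u_x=\bigotimes_j u^{(j)}_{x_j},$$

with unit vectors $u^{(j)}_a$ and $\sum_a w^{(j)}_a=2$. The operator describing one answer is a *local effect*. It is an average over seeds of operators $\sum_x c_xM_x$ with $0\le c_x\le1$.

### B. Discriminating two states

We receive $\psi$ or $\phi$ with equal probability. A protocol answers "$\psi$" with effect $E_\psi$, answers "$\phi$" with effect $E_\phi$, or abstains. Its success and error probabilities are

$$\tfrac12\big(\langle\psi|E_\psi|\psi\rangle+\langle\phi|E_\phi|\phi\rangle\big)\quad\text{and}\quad\tfrac12\big(\langle\psi|E_\phi|\psi\rangle+\langle\phi|E_\psi|\phi\rangle\big).$$

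The protocol is *unambiguous* if its error is zero. Let $P_\eta$ be the supremum of the success probability over local protocols with error at most $\eta$. Let $P_0^{\rm proj}$ be the supremum over unambiguous projective ones.

A *random pair with overlap* $s\in[0,1)$ consists of $\psi$ and

$$\phi=s\psi+\sqrt{1-s^2}\,\chi, \tag{1}$$

where $(\psi,\chi)$ is a Haar-random orthonormal pair. The overlap may depend on $n$. The constants $c,C>0$ and all implied constants are absolute.

## III. Unambiguous Discrimination with POVMs

### A. Outcomes that exclude a state

An unambiguous answer "$\phi$" requires an outcome with $\langle u_x|\psi\rangle=0$. A POVM fixed in advance has no such outcome for almost every $\psi$, so the POVM must be tuned to the states.

Local unitaries can make $n$ amplitudes vanish, as in the generalized Schmidt decomposition [14]. An overcomplete POVM has arbitrarily many adjustable directions, but these can at most double the excluded weight.

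**Theorem 1.** *For every $n$ and Haar-almost every $\psi$, every local effect with $E\psi=0$ satisfies*

$$\operatorname{tr}E\le 2n .$$

*For projective protocols the bound is $n$.*

*For a random pair with any given overlap, almost surely every unambiguous local protocol satisfies $\operatorname{tr}E_\psi+\operatorname{tr}E_\phi\le2n+1$. For projective protocols this bound is $n+1$.*

### B. The algorithm and its performance

We now construct a measurement with $2n$ excluding outcomes, placed where $\chi$ is almost as large as possible.

Generate $(\psi,\chi)$ from independent standard complex Gaussian vectors $g,h\in\mathbb C^D$ by

$$\psi=\frac g{\|g\|},\qquad \chi=\frac{h-\kappa g}{\|h-\kappa g\|},\qquad \kappa=\frac{\langle g|h\rangle}{\|g\|^2}. \tag{2}$$

For $t=(t_{j,b})\in\mathbb C^{2n}$, tilt the computational basis:

$$\langle v_{j,b}|=\langle b|+t_{j,b}\langle1-b|,\qquad \langle v_x|=\bigotimes_j\langle v_{j,x_j}|,\qquad x\in\{0,1\}^n .$$

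We use one of two parameter spaces $V$, each of real dimension $2m$.

* **POVM case.** Take $V=\mathbb C^{2n}$ and $m=2n$.
* **Projective case.** Impose $t_{j,1}=-\overline{t_{j,0}}$, which makes $v_{j,0}$ and $v_{j,1}$ orthogonal. Identify $V$ with Euclidean $\mathbb C^n$ through $(t_{j,0})_j$, and take $m=n$.

The first-order change of $\langle v_x|g\rangle$ is the real-linear map

$$r_x:V\to\mathbb C,\qquad r_x(t)=\sum_j g_{x\oplus e_j}\,t_{j,x_j}.$$

Finally, fix a maximal set $\Gamma\subset\{0,1\}^n$ that is closed under complementing all bits and has pairwise Hamming distances at least three.

> **Algorithm 1: Building a measurement that excludes $\psi$**
>
> **Input:** the vectors $g,h$, and $\tau=n^{-7}$.
>
> 1. Call $x\in\Gamma$ *good* if $|g_x|\le n^{-11}$ and $|h_x|^2\ge\ln D-30\ln n$.
> 2. Choose good strings $x^1,\dots,x^m$ maximizing $|\det J|$, where $J=(r_{x^i})_i:V\to\mathbb C^m$ is viewed as a real-linear map.
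> 3. Find $t\in V$ with $\|t\|\le\tau$ and $\langle v_{x^i}|g\rangle=0$ for all $i$.
> 4. On qubit $j$, use the two elements $|v_{j,b}\rangle\langle v_{j,b}|/(1+\tau)^2$ and a third that completes the identity. In the projective case, use the normalized vectors $v_{j,b}$ as a basis.
>
> **Output:** this product POVM, with the answer "$\phi$" on the outcomes $x^1,\dots,x^m$.

We show in the Appendix that all steps succeed with high probability, and that the result is asymptotically optimal. No claim of computational efficiency is made.

**Theorem 2.** *For a random pair with overlap $s$, with probability $1-O(1/n)$,*

$$P_0=(1-s^2)\,\frac{n^2\ln2}{2^{n}}\Big(1+O\Big(\frac{\ln n}{n}\Big)\Big),\qquad P_0^{\rm proj}=(1-s^2)\,\frac{n^2\ln2}{2^{n+1}}\Big(1+O\Big(\frac{\ln n}{n}\Big)\Big).$$

To identify both states, toss a coin to decide which one to exclude. Informational completeness costs nothing at leading order, since mixing each factor with Pauli-6 at weight $n^{-2}$ loses a factor $1-O(1/n)$. The effect built by the algorithm has trace $m-o(1)$, so the bounds $2n$ and $n$ in Theorem 1 are asymptotically attained.

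### C. Allowing errors

Exact zeros are an idealization, so we also consider a positive error budget.

**Theorem 3.** *For a random pair with overlap $s$, with probability $1-O(1/n)$, simultaneously for all $\eta\in[0,1/2]$,*

$$P_\eta=\Theta\Big(\eta+(1-s^2)\Big(\sqrt\eta+\frac{n^2}{2^n}\Big)\Big).$$

Suppose that wrong answers must be at most $r\le1$ times as likely as right ones. Theorem 3 then limits the success probability to $O(r+n^22^{-n})$. A single-copy protocol with high confidence must therefore abstain almost always.

## IV. Consequences

### A. More copies, or feed-forward

**Corollary 4.** *For a random pair with overlap $s$, the following hold with probability $1-O(1/n)$.*

*(a) Unambiguous discrimination with success probability $1/2$, using a product POVM on each copy, takes $\Theta\big(2^n/((1-s^2)n^2)\big)$ copies. The lower bound allows adaptation between copies.*

*(b) Suppose that each qubit of one copy is measured once, with settings that may depend on earlier outcomes. If at most $B$ lists of settings can occur for each seed, the unambiguous success probability is at most $BP_0$.*

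Reaching a constant fraction of $1-s$ thus requires $B=\Omega(2^n/n^2)$.

### B. Testing fidelity without false rejection

In quantum state verification, the target must pass the test with certainty [15].

**Corollary 5.** *For Haar-almost every target $\psi$ and every $\epsilon\in(0,1]$, the following holds. Suppose that a test uses a product POVM on each of $N$ copies, possibly adapting between copies, and never rejects $\psi$. If it rejects every state of fidelity $1-\epsilon$ with probability at least $1/2$, then*

$$N\ge\frac{2^n-1}{4n\epsilon}.$$

Both restrictions matter. For typical targets and constant $\epsilon$, a constant number of copies suffices if either a small chance of false rejection or one adaptively measured qubit is allowed [11]. The lower bound of Ref. [12] permits two-sided error, but applies to particular targets.

### C. Arbitrary states

No choice of states is harder than a typical one by more than a factor $O(n^2)$.

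**Proposition 6.** *Every pair of pure states with overlap $s$ has $P_0^{\rm proj}\ge(1-s^2)2^{-n-1}$. Every pure target has a non-adaptive projective test as in Corollary 5 with $N=O(n2^n/\epsilon)$.*

## V. Discussions

For typical many-qubit pairs, product POVMs fall exponentially short of optimal unambiguous discrimination. Changing their ranks, their number of outcomes or the classical processing cannot close the gap.

Their advantage over projective measurements has a simple origin. An orthonormal qubit basis has two real parameters, and a slightly non-orthogonal basis has four. Each pair of real parameters produces one exact zero. Each zero can be placed where the other state has probability about $(1-s^2)\ln D/D$.

We have proved the factor of two only at zero error and for large $n$. The polynomial factors for the worst-case pair and for verification remain open. It would also be interesting to let each site measure its qubits from several copies jointly.

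## Appendix

### 1. The weight of excluding outcomes

We prove Theorem 1. A *product basis* $A$ consists of two linearly independent unit vectors on each qubit, not necessarily orthogonal. Let $z_A(\psi)$ count its $D$ product vectors that are orthogonal to $\psi$.

**Reduction to bases.** We use determinantal sampling [16]. Given a rank-one qubit POVM, draw an unordered pair of outcomes $\{a,b\}$ with probability

$$p_{ab}=w_aw_b\big(1-|\langle u_a|u_b\rangle|^2\big).$$

Completeness gives $\sum_bp_{ab}=w_a(2-1)=w_a$. Hence the probabilities sum to one, and $a$ is selected with probability $w_a$. The selected vectors are linearly independent.

Sample independently on each qubit. The resulting product basis contains the outcome $x$ with probability $w_x$, so

$$\sum_{x:\langle u_x|\psi\rangle=0}w_x=\mathbb E\,z_A(\psi). \tag{3}$$

If a local effect satisfies $E\psi=0$, then for almost every seed it uses only outcomes in this sum. Therefore $\operatorname{tr}E\le\max_Az_A(\psi)$. The same random basis serves for both states, so an unambiguous protocol satisfies

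$$\operatorname{tr}E_\psi+\operatorname{tr}E_\phi\le\max_A\big(z_A(\psi)+z_A(\phi)\big).$$

For projective protocols, only orthonormal $A$ occur.

**Counting dimensions.** Up to phases, product bases form a manifold of real dimension $4n$, and orthonormal ones a manifold of dimension $2n$. In both cases this is $2m$.

Consider $k$-tuples of vectors in $\mathbb C^D$, and prescribe $z$ zero positions in total. For each $A$ these are $z$ independent complex linear conditions. The solutions form a smooth vector bundle of dimension $2m+2kD-2z$. There are finitely many prescriptions. Hence the tuples with at least $z$ zeros in some basis form a set of Hausdorff dimension at most $2kD-2(z-m)$.

For $k=1$ and $z=m+1$, this set is null and invariant under scaling. This proves the first claim.

For $k=2$ and $z=m+2$, its dimension is at most $4D-4$. The nonzero pairs with $|\langle\psi|\phi\rangle|=s\|\psi\|\|\phi\|$ form one orbit of $U(D)\times\mathbb C^*\times\mathbb C^*$, of dimension at least $4D-2$. The exceptional set is null in this orbit and invariant under both scalings. A random pair therefore avoids it almost surely. ∎

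### 2. Bounds that hold for all product POVMs

From now on $n$ is large. Write $g(u)=\langle u|g\rangle$ and $h(u)=\langle u|h\rangle$. With probability $1-O(1/n)$,

$$\begin{gathered}\|g\|^2,\ \|h\|^2,\ \|h-\kappa g\|^2=D\big(1+O(D^{-1/3})\big),\qquad|\kappa|\le D^{-1/3},\\ |g(u)|,\ |h(u)|\le n\quad\text{for every product unit vector }u.\end{gathered} \tag{4}$$

The first line follows from Chebyshev's inequality. The second is a standard net bound, as in Ref. [17]. The unit sphere of $\mathbb C^2$ has a $\delta$-net of size at most $(3/\delta)^4$. Take $\delta=1/(2n)$ and replace one factor at a time. The supremum is then at most twice the maximum over the product net. That maximum exceeds $n/2$ with probability at most $(6n)^{4n}e^{-n^2/4}$.

We use the geometric Brascamp–Lieb inequality [18] in its Gaussian form. Let $G$ be a standard Gaussian vector in a Euclidean space. Let $\Pi_i$ be orthogonal projections with $\sum_ib_i\Pi_i\le I$ and $b_i>0$. Then, for nonnegative measurable $f_i$,

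$$\mathbb E\prod_if_i(\Pi_iG)^{b_i}\le\prod_i\big(\mathbb Ef_i(\Pi_iG)\big)^{b_i}. \tag{5}$$

The usual statement assumes $\sum_ib_i\Pi_i=I$. Adding terms with $f_i=1$ gives this version.

**Lemma 7.** *For a Haar-random orthonormal pair $(\psi,\chi)$, with probability $1-O(1/n)$, every local effect $E$ satisfies*

$$D\,\langle\chi|E|\chi\rangle\le(\ln D+2)\operatorname{tr}E+Cn\ln n, \tag{6}$$

$$\langle\chi|E|\chi\rangle\le C\Big(\sqrt{\langle\psi|E|\psi\rangle}+n^2/D\Big). \tag{7}$$

*Proof.* For $L,\lambda\ge0$, put

$$F_{L,\lambda}(u)=\big(|h(u)|^2-L-\lambda|g(u)|^2\big)_+ .$$

We bound $\sum_xw_xF_{L,\lambda}(u_x)$ uniformly over product POVMs.

*Four outcomes suffice.* With the directions fixed, this sum is linear in the weights on any one qubit. Those weights lie in a polytope defined by nonnegativity and four real equations. Its vertices have at most four nonzero weights. Optimizing one qubit at a time, we may assume at most four outcomes per qubit.

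*Rounding.* Let $\delta\le1/n$. Move each direction to a $\delta$-net, and round each weight up to a multiple of $1/n$. Denote the resulting products by $u'_x$ and $w'_x\ge w_x$. There are at most $e^{Cn\ln(1/\delta)}$ rounded systems. On each qubit the rounded elements sum to at most $(1+8/n)I$, so

$$\sum_xw'_x|u'_x\rangle\langle u'_x|\le e^8I .$$

On the event (4), telescoping gives

$$\big||h(u_x)|^2-|h(u'_x)|^2\big|\le2n^3\delta, \tag{8}$$

and the same bound holds for $g$.

*Exponential moment.* For a fixed unit vector $u$, the variables $|g(u)|^2$ and $|h(u)|^2$ are independent exponentials of mean one. Hence

$$\mathbb E\,e^{F_{L,\lambda}(u)/2}=1+\frac{e^{-L}}{1+\lambda}.$$

Apply (5) to $G=(g,h)$, with $\Pi_x$ projecting both vectors onto $u'_x$, $b_x=e^{-8}w'_x$ and $f_x=e^{F_{L,\lambda}(u'_x)/2}$. Since $\sum_xb_x\le D$,

$$\mathbb E\exp\Big(\tfrac12\sum_xb_xF_{L,\lambda}(u'_x)\Big)\le\exp\frac{De^{-L}}{1+\lambda}.$$

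By Markov's inequality and a union bound, with probability at least $1-e^{-n}$ every rounded system satisfies

$$\sum_xw'_xF_{L,\lambda}(u'_x)\le C\Big(\frac{De^{-L}}{1+\lambda}+n\ln\frac1\delta\Big). \tag{9}$$

*Proof of (6).* Take $L=\ln D$, $\lambda=0$ and $\delta=1/(2n^3)$. By (8), $F_{L+1,0}(u_x)\le F_{L,0}(u'_x)$. Thus every product POVM has $\sum_xw_xF_{L+1,0}(u_x)\le Cn\ln n$. For $E=\sum_xc_xM_x$ this gives

$$\langle h|E|h\rangle\le(\ln D+1)\operatorname{tr}E+Cn\ln n .$$

The inequality survives averaging over seeds. Since $\chi$ has the law of $h/\|h\|$, (6) follows from (4).

*Proof of (7).* Take $L=0$, $\delta=1/(4n^3D^2)$, and each $\lambda\in\{1,2,4,\dots,D\}$. Now (8) gives $F_{0,\lambda}(u_x)\le F_{0,\lambda}(u'_x)+1/D$. Since $\sum_xw_x=D$, every local effect satisfies

$$\langle h|E|h\rangle\le\lambda\langle g|E|g\rangle+C(D/\lambda+n^2).$$

Put $q=\langle\psi|E|\psi\rangle$. By (2) and (4),

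$$\langle\chi|E|\chi\rangle\le C(\lambda q+1/\lambda+n^2/D).$$

Choose $\lambda$ within a factor of two of $\min(q^{-1/2},D)$. ∎

### 3. Analysis of the algorithm

**Lemma 8.** *In either case, with probability $1-O(1/n)$, Algorithm 1 produces an effect with $E\psi=0$, $\operatorname{tr}E\ge m-o(1)$ and*

$$\langle\chi|E|\chi\rangle\ge\frac{m\ln D}{D}\Big(1-O\Big(\frac{\ln n}n\Big)\Big).$$

*Proof.* **There are many good strings.** By maximality, the Hamming balls of radius two around $\Gamma$ cover the cube. Thus $|\Gamma|\ge D/n^2$. Each string of $\Gamma$ is good with probability at least $\frac12n^{-22}\cdot n^{30}/D$. The expected number $K$ of good strings is therefore at least $n^6/2$.

The balls of radius one around $\Gamma$ are disjoint. Hence the goodness indicators and the maps $r_x$, for $x\in\Gamma$, are all independent.

**Good strings detect every relevant plane.** Call a real plane in $V$ *admissible* if it is a complex line, in the POVM case. In the projective case, call every real plane admissible. Define

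$$\omega_x(v,v')=\operatorname{Im}\big(\overline{r_x(v)}\,r_x(v')\big).$$

For an orthonormal basis $(v,v')$ of a plane, this is the determinant of $r_x$ on that plane. We claim that every admissible plane satisfies

$$\frac1{|\Gamma|}\sum_{x\in\Gamma}\mathbb E\,\omega_x(v,v')^2\ge\frac12. \tag{10}$$

In the POVM case $v'=\pm iv$. Then $\mathbb E\,\omega_x^2=2\sigma_x^4$, where $\sigma_x^2=\sum_j|v_{j,x_j}|^2$. The values of $\sigma_x^2$ at complementary strings sum to one, which gives (10).

In the projective case, $r_x(v)$ and $r_x(v')$ are jointly circular Gaussians with unit variance and purely imaginary covariance. Write them as $\xi$ and $i\gamma\xi+\sqrt{1-\gamma^2}\,\zeta$, with $\gamma\in[-1,1]$ and independent standard $\xi,\zeta$. Then $\mathbb E\,\omega_x^2=2\gamma^2+(1-\gamma^2)/2\ge1/2$.

Now consider the quadratic form $S=\sum_{x\text{ good}}\omega_x\otimes\omega_x$ on the real exterior square of $V$. We have $\|\omega_x\|\le\|r_x\|^2\le\sum_j|g_{x\oplus e_j}|^2$. Independence gives

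$$\mathbb E\|S-\mathbb ES\|_F^2=O(Kn^4).$$

With probability $1-O(n^{-2})$, we therefore have $\|S-\mathbb ES\|_F\le K/4$ and at most $2K$ good strings. By (10), every admissible plane then has $\sum_{x\text{ good}}\omega_x(v,v')^2\ge K/4$. Consequently,

$$\max_{x\text{ good}}|\omega_x(v,v')|\ge\tfrac13\quad\text{on every admissible plane.} \tag{11}$$

Assume (4) and (11) from here on.

**The map $J$ is well conditioned.** We adapt the maximal-volume principle [19].

First, an invertible choice exists. Suppose that $i<m$ chosen maps have a joint kernel of dimension $2(m-i)$. This kernel contains an admissible plane, because the maps are complex-linear in the POVM case. By (11), one more good string lowers its dimension by two. Thus the maximizer in Step 2 is invertible, and its strings are distinct.

Let $W_i$ be the joint kernel of all chosen maps except $r_{x^i}$. It is an admissible plane. Replacing $x^i$ by a good string $y$ multiplies $\det J$ by the ratio of $\omega_y$ to $\omega_{x^i}$ on $W_i$. By maximality and (11), the determinant of $r_{x^i}$ on $W_i$ has modulus at least $1/3$.

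By (4), $\|r_{x^i}\|\le n^{3/2}$. The smaller singular value of $r_{x^i}$ on $W_i$ is therefore at least $1/(3n^{3/2})$. Since $J^{-1}z=\sum_i(r_{x^i}|_{W_i})^{-1}z_i$,

$$\|J^{-1}z\|\le6n^{5/2}\|z\|_\infty\le n^3\|z\|_\infty. \tag{12}$$

**The zeros can be made exact.** Expanding the tensor product and using (4) gives, for $\|t\|\le\tau$,

$$\big|\langle v_x|g\rangle-g_x-r_x(t)\big|\le n\big((1+\tau)^n-1-n\tau\big)\le n^3\tau^2=n^{-11}.$$

Consider the continuous map

$$t\longmapsto t-J^{-1}\big(\langle v_{x^i}|g\rangle\big)_{i\le m}.$$

By (12) and $|g_{x^i}|\le n^{-11}$, it sends the ball of radius $\tau$ into the ball of radius $2n^{-8}\le\tau$. Brouwer's theorem gives a fixed point, which solves Step 3.

**The resulting effect.** The matrix with rows $\langle v_{j,0}|$ and $\langle v_{j,1}|$ has norm at most $1+\tau$. Hence Step 4 defines a POVM.

In both cases, $M_{x^i}$ is a multiple of $|v_{x^i}\rangle\langle v_{x^i}|$ with coefficient at least $(1+\tau)^{-2n}=1-O(n^{-6})$. Thus $E=\sum_iM_{x^i}$ annihilates $\psi$ and has trace at least $m-o(1)$.

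Finally, $\langle v_{x^i}|h-\kappa g\rangle=\langle v_{x^i}|h\rangle$, and this differs from $h_{x^i}$ by at most $2n^2\tau$. Its squared modulus is therefore at least $\ln D-30\ln n-1$. Sum over $i$ and normalize using (4). ∎

### 4. The optimal success probability

Put $\chi'=\sqrt{1-s^2}\,\psi-s\chi$. Then $\psi=s\phi+\sqrt{1-s^2}\,\chi'$, and $(\phi,\chi')$ is again a Haar-random orthonormal pair. Lemmas 7 and 8 apply to both pairs.

**Proof of Theorem 2.** An unambiguous protocol has $E_\phi\psi=E_\psi\phi=0$. Its success probability is therefore

$$\frac{1-s^2}2\big(\langle\chi|E_\phi|\chi\rangle+\langle\chi'|E_\psi|\chi'\rangle\big).$$

By (6) and Theorem 1, this is at most

$$\frac{1-s^2}{2D}\big((m+1)(\ln D+2)+Cn\ln n\big).$$

Lemma 8, with $E_\phi=E$ and $E_\psi=0$, matches this up to a factor $1-O(\ln n/n)$. Substitute $m=2n$ or $m=n$. ∎

**Proof of Theorem 3.** By (1),

$$\langle\phi|E_\phi|\phi\rangle\le2\langle\psi|E_\phi|\psi\rangle+2(1-s^2)\langle\chi|E_\phi|\chi\rangle .$$

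Here $\langle\psi|E_\phi|\psi\rangle\le2\eta$. Applying (7), and treating $E_\psi$ in the same way, proves the upper bound.

For the lower bound, $P_\eta\ge P_0$. Answering "$\phi$" blindly with probability $2\eta$ gives $P_\eta\ge\eta$. It remains to obtain the term $(1-s^2)\sqrt\eta$ when $\sqrt\eta\ge n^2/D$.

Let $E^\theta$ project onto the computational basis vectors with $|g_x|^2\le\theta$. Each vector is included with probability between $\theta/2$ and $\theta$, for $\theta\le1$. By Chebyshev's inequality,

$$\operatorname{tr}E^\theta\le2\theta D\quad\text{and}\quad\langle h|E^\theta|h\rangle\ge\theta D/4,$$

except with probability $O(1/(\theta D))$. These bounds thus hold for all powers of two $\theta\in[n^2/(4D),1]$ with probability $1-O(n^{-2})$. Together with (2) and (4), they give

$$\langle\psi|E^\theta|\psi\rangle\le3\theta^2,\qquad\langle\chi|E^\theta|\chi\rangle\ge\theta/10 .$$

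Choose such a $\theta$ in $(\sqrt\eta/4,\sqrt\eta/2]$, and set $E_\phi=E^\theta$ and $E_\psi=0$. The error is at most $\eta$, and

$$\langle\phi|E^\theta|\phi\rangle\ge(1-s^2)\theta/20-3\theta^2 .$$

Hence $P_\eta\ge c(1-s^2)\sqrt\eta-\eta$. Adding the inequality $P_\eta\ge\eta$ completes the proof. ∎

### 5. Sample complexity

Put all randomness of a multi-copy protocol into its seed. If every outcome in a record is possible under $\psi$, then so is the whole record. Excluding $\psi$ without error therefore requires an impossible outcome on at least one copy.

**Proof of Corollary 4.** (a) Given the past, a copy of $\phi$ yields an outcome impossible under $\psi$ with probability at most $2P_0$. The same holds with the states exchanged. The success probability with $N$ copies is thus at most $2NP_0$.

Conversely, apply Algorithm 1 to each copy, tossing a coin to choose the excluded state. Each copy is then conclusive with probability at least $(1-o(1))P_0$, under either state. Theorem 2 gives the claim.

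(b) Fix the seed, and group the branches by their list of settings. The branches in one group are distinct outcomes of one product POVM. Keep their answers and abstain on all other outcomes. This is an unambiguous local protocol, so each group contributes at most $P_0$. ∎

**Proof of Corollary 5.** Take

$$\rho=(1-\epsilon)|\psi\rangle\langle\psi|+\epsilon\,\frac{I-|\psi\rangle\langle\psi|}{D-1}.$$

By Theorem 1, each copy of $\rho$ yields an outcome impossible under $\psi$ with conditional probability at most $2n\epsilon/(D-1)$. A union bound over the copies proves the claim. ∎

**Proof of Proposition 6.** Suppose that $R=\sum_ic_i|u_i\rangle\langle u_i|\le I$, with $c_i\ge0$ and product unit vectors $u_i$. Then $\sum_ic_i\le D$. Choose $i$ with probability $c_i/D$, and otherwise abstain. Measure an orthonormal product basis containing $u_i$, and answer only on the outcome $u_i$. This realizes $R/D$ as a projective local effect.

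Every effect of a finite protocol of local measurements and classical communication has the form $R$. We apply this to two such protocols.

First, any two orthogonal multipartite pure states can be distinguished perfectly [6]. For $\psi$ and $\chi$ in (1), this gives $R\psi=0$ and $\langle\chi|R|\chi\rangle=1$. Taking $E_\phi=R/D$ proves the first claim.

Second, every pure target has an adaptive single-qubit test that accepts one copy of fidelity $F$ with probability at least $F$, and rejects it with probability at least $(1-F)/n$ [12]. Let $R$ be its rejection effect. Then $R/D$ never rejects the target, and rejects a state of fidelity $1-\epsilon$ with probability at least $\epsilon/(nD)$. Repetition proves the second claim. ∎
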